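# No secret experts under Gaussian inputs: the sharp threshold for active neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mixture of Experts (MoE) layer is an attractive substitute for a dense Multilayer Perceptron (MLP) when it needs fewer active neurons. Boix-Adsera proved that, on Gaussian inputs in dimension $d$, a hard-gated MoE with $e^{cd}$ configurations needs $d/2$ active neurons to approximate the identity. Since MLP layers are wider than their inputs, this leaves room for large savings.

We raise the bound from $d/2$ to $(1-\delta)n$, where $n$ is the width of the MLP and $\delta>0$ is arbitrary. The leading constant is optimal. Against ReLU experts, the bound holds for an explicit ReLU layer of every width $n\ge d$, with constants independent of $n$. When $n=O(d)$, it also holds for random layers against experts with arbitrary activations, and for random GELU or SiLU layers it holds for every $c$. Neither result restricts the experts' weights or the shapes of the routing regions.

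## 1 Introduction

The MLP layers of a pretrained language model can be distilled into MoE layers with far fewer active neurons [Boi25]. In the same experiments, the advantage of sparse students nearly disappears when the inputs are replaced by Gaussian vectors. Theorem 3.3 of [Boi25] offers an explanation. Under isotropic Gaussian inputs, a hard-gated MoE with fewer than $d/2$ active neurons and at most $e^{cd}$ configurations has constant error on the identity map.

For a layer of the usual width $4d$, that theorem still permits an eightfold saving. Its proof uses the fact that a narrow network ignores some input directions, so it gives nothing once $d$ neurons are active. This leads to the question:

> *Under Gaussian inputs, can routing always save some fixed fraction of the neurons of a dense layer?*

**Our contributions.** We show that it cannot.

1. **A sharp bound at every width.** For each $n\ge d$ we construct a ReLU layer of width $n$ that no ReLU MoE with $(1-\delta)n$ active neurons and $e^{cd}$ configurations approximates. The exponent $c$ and the error depend only on $\delta$, however large $n$ is.

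2. **The same bound for typical layers and arbitrary experts.** When $n=O(d)$, the conclusion holds for randomly initialized layers, even if every student neuron has its own measurable activation. For analytic target activations, this determines exactly which budgets of neurons and configurations allow vanishing error.

| | Target | Expert activation | Active neurons ruled out | Configurations |
|---|---|---|---|---|
| [Boi25] | identity | any | $<d/2$ | $e^{cd}$, small $c$ |
| Theorem 3.2 | explicit, any $n\ge d$ | ReLU | $\le(1-\delta)n$ | $e^{cd}$, small $c$ |
| Theorem 3.4 | random, $n=O(d)$ | any | $\le(1-\delta)n$ | $e^{cd}$, every $c$ if the target is analytic |

Section 2 fixes notation, and Section 3 states the results with proof sketches. Sections 4 and 5 discuss open questions and related work. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 MLP and MoE layers

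An MLP of width $n$ is a map $x\mapsto A\sigma(Bx)$, with $A\in\mathbb R^{d\times n}$ and $B\in\mathbb R^{n\times d}$. We consider two kinds of student neuron.

- A *ReLU neuron* is a map $x\mapsto a\,(\langle v,x\rangle+t)_+$, with $a,v\in\mathbb R^d$ and $t\in\mathbb R$.
- A *general neuron* is a map $x\mapsto\phi(\langle v,x\rangle)$, with $\phi:\mathbb R\to\mathbb R^d$ any Borel function.

An $(m,k)$-MoE is a map
$$f_{\rm MoE}(x)=\sum_{i=1}^m g(x)_i\,f_i(x),$$
where each expert $f_i$ is a sum of $d_{exp}$ neurons, and the gate $g$ is measurable with $\|g(x)\|_0\le k$. It has $kd_{exp}$ *active neurons*. A *configuration* is a value taken by $g$. A *hard* gate weights its active experts equally, so it has at most $m^k$ configurations.

### 2.2 Error and agreement

Inputs are drawn from $\gamma=N(0,I_d)$. For a target $f^*$, define
$$\operatorname{err}(f)=\tfrac1d\,\mathbb E\|f^*(x)-f(x)\|^2,\qquad U_\epsilon(f)=\{x:\|f^*(x)-f(x)\|\le\epsilon\sqrt d\}.$$
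Rescaling inputs and outputs by $\sqrt d$ recovers the convention of [Boi25].

**Lemma 2.1 (Reduction to one configuration).** *Suppose $\gamma(U_\epsilon(\hat f))\le e^{-2cd}$ for every sum $\hat f$ of at most $s$ neurons of a given kind. Then every MoE with at most $s$ active neurons of that kind and at most $e^{cd}$ configurations satisfies*
$$\gamma(U_\epsilon(f_{\rm MoE}))\le e^{-cd},\qquad\text{and hence}\qquad \operatorname{err}(f_{\rm MoE})\ge(1-e^{-cd})\,\epsilon^2. \tag{2.1}$$

*Proof.* Freezing the gate at one configuration gives such a sum $\hat f$. The set $U_\epsilon(f_{\rm MoE})$ lies in the union of the resulting sets $U_\epsilon(\hat f)$. ∎

## 3 Dense layers with no sparse substitute

### 3.1 At every width, some ReLU layer needs nearly all of its neurons

Our target applies a sawtooth in the polar angle to disjoint pairs of coordinates.

**Definition 3.1 (Fan layer).** For $n\ge d\ge 90$, let
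$$L=6\Big\lceil \frac{n}{6\lfloor d/2\rfloor}\Big\rceil,\qquad q=\lfloor n/L\rfloor.$$
For $0\le i<L$, let $u_i=(\cos\frac{\pi i}{L},\sin\frac{\pi i}{L})$. Let $\varsigma_i=-1$ if $L/3\le i<2L/3$, and $\varsigma_i=1$ otherwise. For $y\in\mathbb R^2$, put
$$\psi(y)=L\sum_{i=0}^{L-1}(-1)^i\,(\varsigma_i\langle u_i,y\rangle)_+ .$$
Write $x^{(l)}=(x_{2l-1},x_{2l})$ for the $l$th *block* of $x$. The fan layer is
$$f^*(x)=\big(\psi(x^{(1)}),\dots,\psi(x^{(q)}),0,\dots,0\big)\in\mathbb R^d .$$

After padding with zero neurons, this is a ReLU MLP of width $n$ with no biases. It satisfies $\|f^*(x)\|\le\|x\|$ (Lemma B.1), so errors are measured on the same scale as for the identity.

**Theorem 3.2 (Sharp inapproximability at every width).** *For each $\delta\in(0,1)$ one can choose $c,\epsilon>0$ and $d_0$, depending only on $\delta$, with this property. Let $n\ge d\ge d_0$, and let $f^*$ be the fan layer of width $n$. Then (2.1) holds for every MoE with ReLU neurons, at most $e^{cd}$ configurations, and*
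$$kd_{exp}\le(1-\delta)n .$$
*Both $c$ and $\epsilon$ can be taken polynomial in $\delta$.*

The target is itself a $(1,1)$-MoE with $n$ active neurons, so the leading constant cannot be improved.

*Proof sketch.* Suppose a network with $s$ ReLU neurons agrees with $f^*$ on a set $U$ of measure $e^{-2cd}$. Take two Gaussian inputs at a small angle $\theta$. About $n\theta/\pi$ target neurons switch between them, and the change in the target's Jacobian has about that many large singular values. At most $s\theta/\pi$ student neurons switch on average, and each contributes rank one. If the two Jacobians agree, then $s$ must be nearly $n$.

There are two obstacles. First, only the values of the functions are known to agree. A weighted count of the cells of a hyperplane arrangement shows that the Jacobians also nearly agree, up to low rank, on most of $U$.

Second, both inputs must lie in $U$. This set is exponentially small and could sit where the student's hyperplanes are crowded. We pass to an affine subspace of small codimension on which conditioning on $U$ leaves the probability of crossing *any* hyperplane at most slightly above $\theta/\pi$. Appendix B gives the details.

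### 3.2 At proportional width, typical layers resist experts with any activation

Call $\sigma$ *admissible* if it is Lipschitz, not affine, and $C^2$ with bounded second derivative on $\mathbb R\setminus\{0\}$. ReLU, GELU, SiLU and tanh are admissible, and the last three are real-analytic.

**Definition 3.3 (Regular weights).** The pair $(A,B)$ is *$K$-regular* if $d\le n\le Kd$ and:

- (R1) $\|A\|_{\rm op},\|B\|_{\rm op}\le K$;
- (R2) $\|B^\top u\|\ge\|u\|/K$ whenever $\|u\|_0\le d/K$;
- (R3) $\|A\operatorname{diag}(u)B\|_F\ge\|u\|/K$ for all $u\in\mathbb R^n$.

If $d\le n\le Cd$, matrices with independent $N(0,1/d)$ entries are $K(C)$-regular with probability $1-O_C(1/d)$ (Lemma C.4).

**Theorem 3.4 (Sharp inapproximability by arbitrary neurons).** *Fix $\delta\in(0,1)$, $K\geq 1$, and an admissible $\sigma$. One can choose $c,\epsilon>0$ and $d_0$ with this property. Let $d\ge d_0$, and let $f^*(x)=A\sigma(Bx)$ have $K$-regular weights. Then (2.1) holds for every MoE with general neurons, at most $e^{cd}$ configurations, and $kd_{exp}\le(1-\delta)n$.*

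*If $\sigma$ is real-analytic, then $c$ may be **any** positive number, with $\epsilon$ and $d_0$ depending on it.*

*Proof sketch.* The student may depend on every input direction, but each small group of its neurons ignores most directions. We split the neurons into a bounded number of groups. For each group we take a finite difference along a random direction that the group ignores. Together these differences annihilate the student.

By (R2), a group can suppress hardly more target neurons than it has members, so at least $\delta n/2$ target neurons survive. By (R3), the survivors do not cancel. The iterated difference of $f^*$ is therefore rarely small, which bounds the measure of the agreement set. Appendix C gives the details.

### 3.3 Exactly when vanishing error is possible

**Corollary 3.5.** *Let $\sigma$ be admissible and real-analytic. Consider $K$-regular targets of widths $n_d$, with $K$ fixed and $d\to\infty$. The infimum of the error over MoEs with at most $s_d\ge1$ active general neurons and at most $N_d\ge2$ configurations tends to zero if and only if*
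$$\min\Big\{\Big(1-\frac{s_d}{n_d}\Big)_+,\ \frac{d}{\log N_d}\Big\}\longrightarrow0 .$$

*Proof.* If the minimum exceeds some $\delta\in(0,1)$ infinitely often, apply Theorem 3.4 with $c=1/\delta$.

For the converse there are two constructions. Keeping $\min(s_d,n_d)$ of the target's neurons gives error $O((1-s_d/n_d)_+)$, by (R1). Alternatively, note that $\|f^*(x)\|\le C(\sqrt d+\|x\|)$ for a constant $C$. The ball of radius $3C\sqrt d$ has an $\eta\sqrt d$-net with at most $(1+6C/\eta)^d$ points. Use one constant neuron per net point, and route $x$ to the point nearest $f^*(x)$. Inputs with $\|x\|>2\sqrt d$ contribute $o(1)$, so the error is at most $\eta^2+o(1)$. ∎

The net construction also applies to the fan layer. Both theorems therefore need some exponential limit on the number of configurations.

**Remark 3.6 (Softmax gates).** Suppose the gate takes values in $[0,1]^m$, and $\mathbb E\|f_i(x)\|^2\le\Lambda^2d$ for all $i$, with $\Lambda\ge1$. Take $\epsilon\le1$. Round each gate entry down to a multiple of $1/Q$, where $Q=\lceil4m\Lambda/\epsilon\rceil$. This changes $\sqrt{\operatorname{err}}$ by at most $\epsilon/4$ and leaves at most $(m(Q+1))^k$ configurations. For large $d$, both theorems thus give $\operatorname{err}\ge\epsilon^2/5$ for such gates whenever $(6m^2\Lambda/\epsilon)^k\le e^{cd}$.

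**Remark 3.7 (Other covariances).** Theorem 3.4 extends to inputs $N(0,\Sigma)$ when the eigenvalues of $\Sigma$ lie between two positive constants. Replacing $B$ by $B\Sigma^{1/2}$ changes only $K$.

## 4 Discussion

The Gaussian obstruction to sparsity persists long after the active neurons can see the whole input. For the layers above it lasts until the student is essentially as wide as the target. This supports the view of [Boi25] that the sparsity found in language models comes from the distribution of their activations.

Our results are sharp in the number of active neurons, but they do not determine the best error at a given ratio $kd_{exp}/n$. We also do not know whether the two theorems can be merged. Theorem 3.2 is uniform in the width but needs ReLU experts, while Theorem 3.4 allows any activation but has constants that depend on $n/d$.

## 5 Further related work

**Expressivity of MoEs.** The closest result is Theorem 3.3 of [Boi25]. It rests on a lemma of Boix-Adsera and Rigollet [BR25], whose separation between ReLU MoEs of different granularities likewise assumes at most $0.99d$ active neurons. Later work counts the linear regions of MoE layers [STGL26] and bounds the rank that a router needs [WGB26].

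**Width lower bounds.** Sawtooth targets are a standard tool [Tel16]. Recent depth separations bound the error of sums of ridge functions under Gaussian and product measures [BGO26, Dep26], the latter through a rank test. In our setting the target is itself shallow, and the student must be shown to fail even on exponentially small sets of its own choosing.

**Sources of the techniques.** Lemma B.4 adapts the density-increment arguments of [GPW17, ALWZ21, KM23] to Gaussian pairs. Lemma B.2 is proved by deletion and restriction, and is closely related to the projection identities of [KS11, Kab20]. Annihilating ridge functions by finite differences is classical [Pin15]. The repeated Cauchy–Schwarz step in Lemma C.2 is that of [BNS92].

---

## Appendix A. Gaussian tools

We use the standard bound
$$\mathbb P[|\chi_j^2-j|\ge td]\le2e^{-t^2d/8}\qquad(j\le d,\ 0<t\le1),\tag{A.1}$$
and the following form of the Brascamp–Lieb inequality.

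**Proposition A.1 (Theorem 1(i) of [CDP15]).** *Let $Y_1,\dots,Y_N$ be jointly Gaussian vectors, with joint covariance $\Sigma$ and individual covariances $\Sigma_i$. If $p\ge1$ and $\Sigma\preceq p\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$, then for nonnegative measurable $\phi_i$,*
$$\mathbb E\prod_i\phi_i(Y_i)\le\prod_i\big(\mathbb E\,\phi_i(Y_i)^p\big)^{1/p}.$$

The cited statement is for centered vectors, but means can be absorbed into the $\phi_i$.

Write $\operatorname{rk}_\tau(M)$ for the number of singular values of $M$ greater than $\tau$. Weyl's inequality gives
$$\operatorname{rk}_{\tau+\tau'}(M+M')\le\operatorname{rk}_\tau(M)+\operatorname{rk}_{\tau'}(M').\tag{A.2}$$

**Lemma A.2 (Small balls).** *If $\operatorname{rk}_\tau(M)\ge\beta d$ and $\xi\sim\gamma$, then for every $w$,*
$$\mathbb P\big[\|M\xi+w\|\le\epsilon\sqrt d\big]\le\Big(\frac{e\,\epsilon^2}{\beta\tau^2}\Big)^{\beta d/2}.$$

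*Proof.* Integrating in the singular bases gives $\mathbb E e^{-\lambda\|M\xi+w\|^2}\le(1+2\lambda\tau^2)^{-\beta d/2}$. Apply Markov's inequality with $\lambda=\beta/(2\epsilon^2)$. ∎

## Appendix B. Proof of Theorem 3.2

### B.1 Size of the fan layer

Since $n\ge d\ge90$, Definition 3.1 gives
$$\frac{2n}d\le L\le\frac{9n}d,\qquad\frac d{10}\le q\le\frac d2,\qquad\Big(1-\frac9d\Big)n\le qL\le n.\tag{B.1}$$

**Lemma B.1.** *We have $|\psi(y)|\le\|y\|$, and hence $\|f^*(x)\|\le\|x\|$.*

*Proof.* The integer $L/3$ is even, and $u_i-u_{i+L/3}+u_{i+2L/3}=0$ for $i<L/3$. So $\sum_i(-1)^i\varsigma_iu_i=0$. Using $t_+=(t+|t|)/2$, we get
$$\psi(y)=\frac L2\sum_i(-1)^i|\langle u_i,y\rangle| .$$
As $L$ is even, rotating $y$ by $\pi/L$ negates $\psi$.

The lines $u_i^\perp$ cut the plane into sectors of angle $\pi/L$. On each sector, $\psi$ is linear and takes opposite values at the two unit boundary vectors. Hence $\psi(y)=\pm\Gamma\|y\|\sin\vartheta$, where $\vartheta$ is the angle from the bisector, $\Gamma\ge0$ is common to all sectors, and the signs alternate. The derivative along the unit circle jumps by $L$ in absolute value at each boundary, so $2\Gamma\cos\frac\pi{2L}=L$. Since $L\ge6$, it follows that $|\psi(y)|\le\frac L2\tan(\frac\pi{2L})\|y\|\le\|y\|$. ∎

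### B.2 Agreement of values forces agreement of Jacobians

The *cells* of a finite set of affine hyperplanes are the connected components of the complement of their union.

**Lemma B.2 (Counting nearby cells).** *Let $z$ be Gaussian with covariance $\nu^2I$, and let $\eta>0$. For any set of at most $N$ affine hyperplanes,*
$$\mathbb E\sum_{\text{cells }P}\exp\Big(-\frac{\operatorname{dist}(z,P)^2}{2\eta^2}\Big)\le(1+\eta/\nu)^N.$$

*Proof.* We induct on $N$, in all dimensions at once. For $N=0$ the sum is $1$.

Add a hyperplane $H$ to $N-1$ others. Each old cell $P$ meeting $H$ splits into two parts. The nearer part is at distance $\operatorname{dist}(z,P)$ from $z$. The farther part is at distance at least $\operatorname{dist}(z,P\cap H)$, because a ball meeting both parts meets $P\cap H$ by convexity. With $z_H$ the projection of $z$ onto $H$, the sum therefore increases by at most
$$e^{-\operatorname{dist}(z,H)^2/2\eta^2}\sum_{P:\,P\cap H\ne\emptyset}e^{-\operatorname{dist}(z_H,P\cap H)^2/2\eta^2}.$$

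The two factors are independent. The first has mean at most $\eta/\nu$, since the signed distance to $H$ has density at most $1/(\nu\sqrt{2\pi})$. The sets $P\cap H$ are distinct cells of at most $N-1$ hyperplanes in $H$, so the second factor has mean at most $(1+\eta/\nu)^{N-1}$. Adding the inductive bound for the old sum finishes the proof. ∎

**Lemma B.3.** *Let $G:\mathbb R^d\to\mathbb R^d$ be affine on each cell of a set of at most $Ld$ hyperplanes. Let $0<\beta\le1/2$ and $\epsilon=\beta^2/300$. Then*
$$\gamma\big\{x:\|G(x)\|\le\epsilon\sqrt d,\ \operatorname{rk}_{L/3}(DG(x))\ge\beta d\big\}\le e^{-\beta d}.$$

*Proof.* Put $\eta=\beta^{3/2}/L\le1/2$. Generate $x\sim\gamma$ by drawing $z\sim N(0,(1-\eta^2)I)$ and then $x\sim N(z,\eta^2I)$. On a cell $P$, the conditional density of $x$ is at most
$$(1-\beta)^{-d/2}\exp\Big(-\frac{\beta\operatorname{dist}(z,P)^2}{2\eta^2}\Big)$$
times the density of $N(z,\frac{\eta^2}{1-\beta}I)$.

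Suppose $G(x)=Mx+w$ on $P$, with $\operatorname{rk}_{L/3}(M)\ge\beta d$. Apply Lemma A.2 with $\tau=\eta L/3=\beta^{3/2}/3$. Under the wider Gaussian, the event $\|Mx+w\|\le\epsilon\sqrt d$ then has probability at most $(5\epsilon/\beta^2)^{\beta d}$.

Now sum over these cells and average over $z$, using Lemma B.2 at scale $\eta/\sqrt\beta=\beta/L$ with $\nu\ge1/2$. The measure in question is at most
$$(1-\beta)^{-d/2}(1+2\beta/L)^{Ld}(5\epsilon/\beta^2)^{\beta d}\le(5e^3\epsilon/\beta^2)^{\beta d}\le e^{-\beta d}.\qquad∎$$

### B.3 A subspace on which no hyperplane is crossed too often

Write an affine subspace as $F=a+V$, with $V$ linear and $a\perp V$. Let $\Pi$ be the orthogonal projection onto $V$. For $0<\theta\le\pi/2$, a *$\theta$-pair on $F$* is
$$x=a+\Pi\big(\cos\tfrac\theta2\,\zeta+\sin\tfrac\theta2\,\xi\big),\qquad y=a+\Pi\big(\cos\tfrac\theta2\,\zeta-\sin\tfrac\theta2\,\xi\big),$$
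where $\zeta,\xi\sim\gamma$ are independent. We record two facts.

First, $x$ and $y$ are standard Gaussians on $F$ with correlation $\cos\theta\ge0$. They can therefore be realized as conditionally i.i.d. given a common Gaussian component. So the form $(\phi,\phi')\mapsto\mathbb E\phi(x)\phi'(y)$ is symmetric and positive semidefinite, and $\mathbb E\phi(x)\phi(y)\ge(\mathbb E\phi(x))^2$.

Second, for a unit vector $v\in V$ and $t\in\mathbb R$,
$$\mathbb P\big[(\langle v,x\rangle-t)(\langle v,y\rangle-t)<0\big]=\mathbb P\big[|\cos\tfrac\theta2\,\zeta_1-t|<\sin\tfrac\theta2\,|\xi_1|\big]\le\frac\theta\pi.\tag{B.2}$$
Indeed, given $\xi_1$ the probability is largest at $t=0$. At $t=0$ the event is a double wedge of total angle $2\theta$, so equality holds.

**Lemma B.4 (Density increment).** *Let $U$ be a Borel set with $\gamma(U)>0$, and let $\lambda>1$. There is an affine subspace $F$ whose $\theta$-pair satisfies:*

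1. *$\mathbb P[x,y\in U]\ge\gamma(U)^2\lambda^{\operatorname{codim}F}$;*
2. *$\mathbb P[\ell(x)\ell(y)<0\mid x,y\in U]\le\lambda^2\theta/\pi$ for every affine function $\ell:\mathbb R^d\to\mathbb R$.*

*Proof.* Let $p(F)=\mathbb P[x,y\in U]$ for a $\theta$-pair on $F$, and let $\Phi(F)=p(F)\lambda^{-\operatorname{codim}F}$. By the first fact, $\Phi(\mathbb R^d)\ge\gamma(U)^2$. Choose $F$ with
$$\Phi(F)\ge\max\{\Phi(\mathbb R^d),\ \lambda^{-1}\sup\Phi\}.$$
This gives item 1. It also gives $p(F')\le\lambda^2p(F)$ for every $F'\subset F$ of codimension one in $F$.

If $\ell$ is constant on $F$, item 2 is trivial. Otherwise, on $F$ it is a multiple of $\langle v,\cdot\rangle-t$ for some unit $v\in V$. Put $V'=V\cap v^\perp$ and $F_{t'}=a+t'v+V'$.

Condition on $\langle v,x\rangle=t_1$ and $\langle v,y\rangle=t_2$. The components of $x$ and $y$ in $V'$ still form a $\theta$-pair on $V'$. Apply Cauchy–Schwarz for its positive semidefinite form to the indicators of the two slices of $U$. This yields
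$$\mathbb P[x,y\in U\mid t_1,t_2]\le\sqrt{p(F_{t_1})\,p(F_{t_2})}\le\lambda^2p(F).$$
Integrate over the event $(t_1-t)(t_2-t)<0$, apply (B.2), and divide by $p(F)$. ∎

### B.4 The target's hyperplanes are still crossed

Let $T(x,y)$ be the number of blocks $l\le q$ in which exactly one of the lines $u_i^\perp$ separates $x^{(l)}$ from $y^{(l)}$.

**Lemma B.5.** *Let $0<\kappa\le1/200$ and $\theta=\pi\kappa/L$. Let $\alpha=c_0\kappa^8$, for a small enough absolute constant $c_0\le1$. If $F=a+V$ has $\operatorname{codim}F\le\alpha d$ and $\|a\|^2\le\alpha d$, then its $\theta$-pair satisfies*
$$\mathbb P\big[T<(1-83\kappa)\kappa q\big]\le e^{-\kappa^3d/80}.$$

*Proof.* *One standard block.* Let $\Theta\in[0,\pi]$ be the angle between the two vectors of a $\theta$-pair on $\mathbb R^2$. By rotation invariance, given $\Theta$, each line through the origin separates them with probability $\Theta/\pi$. The equality case of (B.2) then gives $\mathbb E\Theta=\theta$. When $\Theta\le\pi/L$, at most one of our $L$ lines separates the vectors. So the probability that exactly one does is at least $\frac L\pi\,\mathbb E[\Theta;\Theta\le\pi/L]$.

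The angle between $\zeta$ and $\zeta+w$ is at most $\pi\|w\|/\|\zeta\|$, and $\tan(\theta/2)\le\theta$. Hence $\Theta\le2\pi\theta\rho$, where $\rho=\|\xi\|/\|\zeta\|$. In the plane, $\mathbb P[\rho>t]=1/(1+t^2)$, so $\mathbb E[\rho;\rho>t]\le2/t$. Taking $t=1/(2\pi\kappa)$ gives
$$\mathbb E[\Theta;\Theta>\pi/L]\le8\pi^2\kappa\theta\le80\kappa\theta .$$
Thus exactly one line separates the pair with probability at least $(1-80\kappa)\kappa$.

*Most blocks are nearly standard.* Let $\Pi^{(l)}$ be the $l$th diagonal $2\times2$ block of $\Pi$. Call $l$ *good* if
$$\|a^{(l)}\|^2+\operatorname{tr}(I_2-\Pi^{(l)})\le\sqrt\alpha .$$
The left sides are nonnegative and sum to at most $2\alpha d$. So at most $2\sqrt\alpha\,d\le\kappa q$ blocks are not good.

The pair $(x^{(l)},y^{(l)})$ is a fixed linear image of
$$Y_l=\big((\Pi\zeta)^{(l)}+a^{(l)}/\cos\tfrac\theta2,\ (\Pi\xi)^{(l)}\big)\in\mathbb R^4,$$
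and the same linear map sends $N(0,I_4)$ to a $\theta$-pair on $\mathbb R^2$. For good $l$, the mean of $Y_l$ has squared norm at most $2\sqrt\alpha$, and its covariance lies between $(1-\sqrt\alpha)I_4$ and $I_4$. Its relative entropy with respect to $N(0,I_4)$ is therefore $O(\sqrt\alpha)$. By Pinsker's inequality the total variation distance is $O(\alpha^{1/4})$, which is at most $\kappa^2$ for small $c_0$.

Each good block thus contributes to $T$ with probability at least $(1-81\kappa)\kappa$. These probabilities sum to at least
$$\mu:=(1-82\kappa)\kappa q\ge\kappa d/20 .$$

*Concentration.* The good $Y_l$ have joint covariance at most $I$ and individual covariances at least $I_4/2$. Proposition A.1 with $p=2$ gives
$$\mathbb Ee^{-\kappa T/2}\le e^{-\mu(1-e^{-\kappa})/2}\le e^{-\mu(\kappa-\kappa^2/2)/2}.$$
By Markov's inequality, $\mathbb P[T<(1-\kappa)\mu]\le e^{-\mu\kappa^2/4}$, which implies the claim. ∎

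### B.5 Completing the proof

Set $\kappa=\delta/200$, take $\theta$ and $\alpha$ from Lemma B.5, and put
$$\beta=\kappa^2/20,\qquad\epsilon=\beta^2/300,\qquad c=\alpha^2/500 .$$
Then $6c<\min\{\beta,\ \alpha^2/72,\ \kappa^3/80\}$ and $6c/\log(1+\kappa)\le\alpha/3$. Throughout, $d$ is large in terms of $\delta$ only.

Let $\hat f$ be a sum of $s\le(1-\delta)n$ ReLU neurons. By Lemma 2.1, it suffices to derive a contradiction from $\gamma(U_\epsilon(\hat f))>e^{-2cd}$.

The function $G=f^*-\hat f$ is affine on the cells cut out by the neurons' hyperplanes. There are at most $2n\le Ld$ of these hyperplanes. Let $U$ consist of the points of $U_\epsilon(\hat f)$ that lie on none of them and satisfy
$$\operatorname{rk}_{L/3}(DG(x))<\beta d,\qquad\|x\|^2\le(1+\alpha/3)d .$$
By Lemma B.3 and (A.1), $\gamma(U)\ge e^{-3cd}$.

Apply Lemma B.4 with $\lambda=1+\kappa$, obtaining $F=a+V$. Let $\mathcal E$ be the event $\{x,y\in U\}$. Item 1 gives $\mathbb P[\mathcal E]\ge e^{-6cd}$, and also $\operatorname{codim}F\le\alpha d/3$ because $\mathbb P[\mathcal E]\le1$.

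We also have $\|a\|^2\le\alpha d$. Otherwise, $x\in U$ would force
$$\|x-a\|^2=\|x\|^2-\|a\|^2\le\dim V-\alpha d/3 ,$$
which by (A.1) has probability at most $2e^{-\alpha^2d/72}<e^{-6cd}$. So Lemma B.5 applies, and
$$\mathbb E[T\mid\mathcal E]\ge\big(1-e^{6cd-\kappa^3d/80}\big)(1-83\kappa)\kappa q\ge(1-84\kappa)\kappa q.\tag{B.3}$$

Next we bound $T$ from above on $\mathcal E$. The rows of $Df^*(x)-Df^*(y)$ have disjoint supports, and at least $T$ of them have norm $L$. Let $J$ be the number of student neurons whose hyperplanes separate $x$ from $y$. Then $D\hat f(x)-D\hat f(y)$ has rank at most $J$. By (A.2),
$$T\le\operatorname{rk}_{2L/3}\big(Df^*(x)-Df^*(y)\big)\le\operatorname{rk}_{L/3}(DG(x))+\operatorname{rk}_{L/3}(DG(y))+J\le\kappa^2q+J,$$
where the last step uses $2\beta d\le\kappa^2q$.

Item 2 of Lemma B.4 gives $\mathbb E[J\mid\mathcal E]\le(1+\kappa)^2s\kappa/L$. Combining this with (B.3) and (B.1),
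$$s\ge\frac{1-85\kappa}{(1+\kappa)^2}\,qL\ge(1-87\kappa)\Big(1-\frac9d\Big)n>(1-\delta)n .$$
This is the required contradiction. ∎

## Appendix C. Proof of Theorem 3.4

Let $\hat f(x)=\sum_{j\le s}\phi_j(\langle v_j,x\rangle)$, with $s\le(1-\delta)n$. Write $b_1,\dots,b_n$ for the rows of $B$, and assume $d\ge4K$. No constant below depends on $d$, $A$, $B$ or $\hat f$.

### C.1 Many target neurons escape the student

Split the $v_j$ into $r=\lceil8K^2\rceil$ groups, possibly empty, of sizes $s_t\le d/(4K)$. Let $\Pi_t$ be the orthogonal projection onto the complement of the span of group $t$.

**Lemma C.1.** *The set $\mathcal I=\{i:\|\Pi_tb_i\|^2\ge\delta/(2K^2)\text{ for all }t\}$ has at least $\delta n/2$ elements.*

*Proof.* Fix $t$, and let $S$ be a set of at most $d/K$ indices that violate the inequality for this $t$. By (R2), the row submatrix $B_S$ has $|S|$ singular values of size at least $1/K$. The matrix $B_S-B_S\Pi_t$ has rank at most $s_t$. By the Eckart–Young theorem,
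$$\frac{|S|-s_t}{K^2}\le\|B_S\Pi_t\|_F^2\le\frac{\delta|S|}{2K^2}.$$
Thus $|S|\le s_t/(1-\delta/2)\le d/(2K)<\lfloor d/K\rfloor$. In particular there are fewer than $\lfloor d/K\rfloor$ violators, so we may take $S$ to be all of them. Summing over $t$, at most $s/(1-\delta/2)\le(1-\delta/2)n$ indices lie outside $\mathcal I$. ∎

### C.2 A random cube that annihilates the student

Let $\Sigma=I-\frac1{2r}\sum_t\Pi_t\succeq I/2$. Draw independently $z\sim N(0,\Sigma)$ and $h_t^0,h_t^1\sim N(0,\Pi_t/2r)$ for $t\le r$. For $\omega\in\{0,1\}^r$ and any function $f$, set
$$x_\omega=z+\sum_th_t^{\omega_t},\qquad\Delta f=\sum_\omega(-1)^{|\omega|}f(x_\omega).$$
Each $x_\omega$ has law $\gamma$.

**Lemma C.2.** *For every $\epsilon>0$, we have $\gamma(U_\epsilon(\hat f))^{2^r}\le\mathbb P\big[\|\Delta f^*\|\le2^r\epsilon\sqrt d\big]$.*

*Proof.* Let $p_t$ be the probability that $x_\omega\in U_\epsilon(\hat f)$ for all $\omega$ with $\omega_{t+1}=\dots=\omega_r=0$. Condition on everything except $h_t^0$ and $h_t^1$. The requirements for $\omega_t=0$ and for $\omega_t=1$ are then independent and equally likely. By Cauchy–Schwarz, $p_t\ge p_{t-1}^2$. So all vertices lie in $U_\epsilon(\hat f)$ with probability at least $\gamma(U_\epsilon(\hat f))^{2^r}$.

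Flipping $\omega_t$ does not change any neuron in group $t$, so $\Delta\hat f=0$. When all vertices lie in $U_\epsilon(\hat f)$, we therefore have $\|\Delta f^*\|=\|\Delta(f^*-\hat f)\|\le2^r\epsilon\sqrt d$. ∎

### C.3 The target survives the differences

Almost surely, the Jacobian of $\Delta f^*$ with respect to $z$ is
$$A\operatorname{diag}(u)B,\qquad\text{where }u_i=\sum_\omega(-1)^{|\omega|}\sigma'(\langle b_i,x_\omega\rangle).$$

**Lemma C.3.** *There are $R,\tau>0$, depending only on $\delta,K,\sigma$, such that $\mathbb P[\|u\|^2\le\tau d]\le e^{-Rd}$. If $\sigma$ is real-analytic, this holds for every $R$, with $\tau$ depending on $R$.*

*Proof.* Let $Y_i\in\mathbb R^{2r+1}$ list the inner products of $b_i$ with $z$ and with all the $h_t^0,h_t^1$. Then $u_i=\Psi(Y_i)$, where
$$\Psi(y)=\sum_\omega(-1)^{|\omega|}\sigma'\Big(y_0+\sum_ty_t^{\omega_t}\Big).$$

The function $\Psi$ does not vanish almost everywhere. If it did, applying $\partial_{y_1^0}\cdots\partial_{y_r^0}$ in the sense of distributions would leave only the term $\omega=0$, and give $\sigma^{(r+1)}=0$. Then $\sigma$ would be a Lipschitz polynomial, hence affine. If $\sigma$ is analytic, so is $\Psi$, and its zero set is then null.

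For $i\in\mathcal I$, the coordinates of $Y_i$ are independent centered Gaussians with variances in $[\nu_0,K^2]$, where $\nu_0=\delta/(4rK^2)$. Let $\mathcal L(\lambda)$ be the supremum of $\mathbb Ee^{-\lambda\Psi(Y)^2}$ over all Gaussian vectors $Y$ of this form. Their densities lie between two fixed, strictly positive, integrable functions. The lower one shows that $\mathcal L(1)<1$. In the analytic case, the upper one and dominated convergence show that $\mathcal L(\lambda)\to0$ as $\lambda\to\infty$.

By (R1), the joint covariance of $(Y_i)_{i\in\mathcal I}$ is at most $K^2I$. Proposition A.1 with $p=K^2/\nu_0$, together with Lemma C.1, gives
$$\mathbb P[\|u\|^2\le\tau d]\le e^{\lambda\tau d/p}\,\mathbb E\prod_{i\in\mathcal I}e^{-\lambda u_i^2/p}\le e^{\lambda\tau d/p}\,\mathcal L(\lambda)^{\delta d/(2p)}.$$
Choose $\lambda,R>0$ with $\mathcal L(\lambda)^{\delta/(2p)}\le e^{-2R}$, which in the analytic case is possible for every $R$. Then take $\tau=pR/\lambda$. ∎

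### C.4 Completing the proof

Take $R$ and $\tau$ from Lemma C.3. Choose $C_0$ so that $\xi\sim\gamma$ satisfies $\mathbb P[\|\xi\|>C_0\sqrt d]\le e^{-Rd}$.

Suppose $\|u\|^2>\tau d$, and let $M=A\operatorname{diag}(u)B$. By (R3) and (R1),
$$\|M\|_F^2\ge\tau d/K^2,\qquad\|M\|_{\rm op}\le2^rK^2\operatorname{Lip}(\sigma).$$
Since $\|M\|_F^2\le\operatorname{rk}_\beta(M)\|M\|_{\rm op}^2+\beta^2d$ for all $\beta$, there is a constant $\beta>0$ such that
$$\operatorname{rk}_\beta(M)\ge\beta d.\tag{C.1}$$

Let $\eta\in(0,1/2]$, to be fixed below, and set $\epsilon=\eta^2$. Write $z=z_0+\eta\xi$, with $z_0\sim N(0,\Sigma-\eta^2I)$ and $\xi\sim\gamma$ independent. Condition on $z_0$ and all the $h_t^0,h_t^1$. Let $\Omega$ be the set of $\xi$ for which
$$\|\xi\|\le C_0\sqrt d,\qquad\|u\|^2>\tau d,\qquad\|\Delta f^*\|\le2^r\epsilon\sqrt d ,$$
excluding the null set on which some $\langle b_i,x_\omega\rangle$ vanishes.

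Partition $\Omega$ according to the integer vector
$$\big(\lfloor\langle b_i,x_\omega\rangle/\eta\rfloor\big)_{i,\omega}\in\mathbb Z^{2^rn}.$$
Each $\langle b_i,x_\omega\rangle/\eta$ is a constant plus $\langle b_i,\xi\rangle$. These integer vectors therefore lie in a ball of radius $(KC_0+1)\sqrt{2^rn}$. By a volume bound, there are at most $C_1^d$ parts, with $C_1$ independent of $\eta$.

Fix a part and a point $\xi^*$ in it, and let $M^*$ be the matrix $M$ at $\xi^*$. Within the part, each preactivation stays in one interval $[j\eta,(j+1)\eta)$, whose interior avoids $0$. Taylor's theorem and (R1) give, for every $\xi$ in the part,
$$\big\|\Delta f^*(\xi)-\Delta f^*(\xi^*)-\eta M^*(\xi-\xi^*)\big\|\le2^rK\|\sigma''\|_\infty\,\eta^2\sqrt n .$$
Both values of $\Delta f^*$ have norm at most $2^r\eta^2\sqrt d$. Hence $\|M^*(\xi-\xi^*)\|\le C_2\eta\sqrt d$, with $C_2$ independent of $\eta$. By (C.1) and Lemma A.2,
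$$\gamma(\Omega)\le C_1^d\Big(\frac{eC_2^2\eta^2}{\beta^3}\Big)^{\beta d/2}\le e^{-Rd},$$
once $\eta$ is a small enough constant.

Now remove the conditioning and add the probabilities of the events $\|\xi\|>C_0\sqrt d$ and $\|u\|^2\le\tau d$. For large $d$, Lemma C.2 gives
$$\gamma(U_\epsilon(\hat f))^{2^r}\le3e^{-Rd}\le e^{-Rd/2}.$$
So the hypothesis of Lemma 2.1 holds with $c=R/2^{r+2}$. In the analytic case $R$ is arbitrary, and therefore so is $c$. ∎

### C.5 Random layers are regular

**Lemma C.4.** *Let $d\le n\le Cd$, and let all entries of $A$ and $B$ be independent $N(0,1/d)$. For some $K=K(C)$, the pair $(A,B)$ is $K$-regular with probability $1-O_C(1/d)$.*

*Proof.* We use [DS01, Theorem II.13]. For a $j\times d$ matrix with such entries, the largest singular value exceeds $1+\sqrt{j/d}+t$ with probability at most $e^{-t^2d/2}$. If $j\le d$, the smallest falls below $1-\sqrt{j/d}-t$ with at most the same probability.

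The first bound gives (R1). For (R2), take $j=\lfloor d/K\rfloor$, $K\ge16$ and $t=1/4$. There are at most $(eCK)^{d/K}$ sets of $j$ rows, which is at most $e^{d/64}$ for large $K$. A union bound shows that all of them have smallest singular value at least $1/2$, except with probability $e^{-d/64}$.

For (R3), let $a_i$ be the columns of $A$. Then
$$\|A\operatorname{diag}(u)B\|_F^2=u^\top Wu,\qquad W_{ij}=\langle a_i,a_j\rangle\langle b_i,b_j\rangle .$$
By (A.1), all diagonal entries of $W$ are at least $1/2$, except with exponentially small probability. Let $W_0$ be the off-diagonal part of $W$. Then
$$\mathbb E\operatorname{tr}W_0^4=\sum\big(\mathbb E\,\langle b_{i_1},b_{i_2}\rangle\langle b_{i_2},b_{i_3}\rangle\langle b_{i_3},b_{i_4}\rangle\langle b_{i_4},b_{i_1}\rangle\big)^2,$$
where the sum is over tuples whose cyclically adjacent indices differ.

If all four indices are distinct, the expectation is $d^{-3}$. There are at most $2n^3$ other tuples. For each of them, Hölder's inequality bounds the expectation in absolute value by $\mathbb E\langle b_1,b_2\rangle^4\le9/d^2$. Hence $\mathbb E\operatorname{tr}W_0^4=O_C(1/d)$. By Markov's inequality, $\|W_0\|_{\rm op}\le1/4$ with probability $1-O_C(1/d)$, and then $W\succeq I/4$. ∎
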